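# Matching every convex–concave splitting of a non-smooth function without knowing any

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each splitting of a function $f$ into a difference of convex functions gives a convex upper model of $f$. The decrease predicted by this model is a standard measure of stationarity. For $L$-Lipschitz functions on $\mathbb R^n$ with initial optimality gap at most $\Delta$, we prove that the measure can be made small without knowing the splitting. A randomized method that uses only values of $f$ returns a point where, for every fixed splitting, the expected predicted decrease within distance $\delta$ is at most $\delta\epsilon$. It needs $\tilde O(nL^2\Delta/(\delta\epsilon^3))$ evaluations on average, however irregular the two components are. The exponent of $n$ is optimal among bounds polynomial in the other parameters, even if subgradients are available. For general convex upper models, the same task takes exponentially many calls to a first-order oracle.

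**Keywords:** non-smooth optimization; DC programming; oracle complexity

**AMS Subject Classifications:** 90C26; 90C56; 65K05

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is $L$-Lipschitz, bounded below and accessible only through an oracle.

The bundle method of Fuduli, Gaudioso and Nurminski [1], like its predecessors [2,3], sorts the oracle's answers by the sign of their linearization errors. Its aim is to recover the convex and the concave behaviour of $f$ separately. If a splitting $f=g-h$ with convex $g,h$ is supplied, one can instead use the DC (difference of convex) algorithm [4] or a DC bundle method [5]. Progress is then measured by the decrease that the convex subproblem predicts [6,7]. This quantity depends on the splitting, whose choice is a long-standing difficulty [4,8]. We ask whether a method that sees only $f$ can obtain the guarantee of every splitting, and at what price.

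The method of [1] stops at an approximately stationary point in the sense of Goldstein. There are now upper bounds [9–12] and lower bounds [13–15] for finding such points. That notion, however, accepts concave kinks, where a splitting may predict a large decrease. Approaching a point with a small subgradient is intractable in general [16], although it is possible for weakly convex functions [17]. Random perturbations have also been used to obtain directional stationarity [18,19]. We know of no earlier black-box bound on the predicted decrease when both $g$ and $h$ are arbitrary convex functions.

Let $\Gamma_\delta(x)$ be the decrease predicted within distance $\delta$ of $x$, and let $\Delta$ bound the initial optimality gap. We prove three results.

(i) One randomized method, using $\tilde O(nL^2\Delta/(\delta\epsilon^3))$ values of $f$ on average, returns $\hat x$ such that
$$\mathbb E\,\Gamma_\delta(\hat x)\le\delta\epsilon\quad\text{for every fixed splitting of } f \tag{1.1}$$
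(Theorem 5.3). The point is also approximately Goldstein stationary in expectation. Up to logarithms, the cost equals that of Goldstein stationarity alone in [11].

(ii) For no $\alpha>0$ can (1.1) be achieved with $n^{1-\alpha}\,\mathrm{poly}(L/\epsilon,\Delta/(\delta\epsilon))$ calls to a local oracle (Theorem 6.4). Subgradients thus remove the dimension from Goldstein stationarity [9,10], but do not lower its exponent in (1.1).

(iii) If the models produced by splittings are replaced by arbitrary convex upper models, exponentially many values and subgradients are needed (Theorem 6.5).

The method is the proximal sampler [20,21], implemented through Gaussian concentration in the spirit of [22]. Fisher information was proposed as a measure of stationarity in [23], and vector fields with controlled divergence were used to analyse Langevin methods in [24]. The new point in (i) is that the DC step has divergence at least $-n$ for every splitting, which yields an inequality free of any constant of $g$ or $h$. The new point in (ii) is a cascade of hidden subspaces. We also use the zero-chain argument of [25] and, for (iii), a variant of the channel function of [16].

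Section 2 defines the stationarity measure and Section 3 states the method. Section 4 analyses it and Section 5 implements its subproblem. The lower bounds are in Section 6. Norms are Euclidean, $t_+=\max\{t,0\}$, and $f'(x;d)$ is the directional derivative.

## 2. The basic approach

A *splitting* of $f$ is a pair $(g,h)$ of finite convex functions on $\mathbb R^n$ with $f=g-h$. Neither function has to be smooth or globally Lipschitz. We put
$$M(x,d)\triangleq g(x)-g(x+d)+h'(x;d),\qquad \Gamma_\delta(x)\triangleq\max_{\|d\|\le\delta}M(x,d).$$
Convexity of $h$ gives $f(x+d)\le f(x)-M(x,d)$, so $0\le\Gamma_\delta\le L\delta$.

The DC algorithm replaces $h$ by a linearization at $x$ and minimizes the resulting convex upper model of $f$. The number $\Gamma_\delta(x)$ is the decrease of this model on a ball of radius $\delta$, for the most favourable subgradient of $h$. It vanishes exactly when $\partial h(x)\subseteq\partial g(x)$. For $h=0$ it is the true decrease available on the ball. For quadratic $h$ it measures a proximal point step, and for quadratic $g$ a gradient step.

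With $\partial f$ denoting Clarke's subdifferential, Goldstein stationarity is measured by
$$s_\delta(x)\triangleq\operatorname{dist}(0,\partial_\delta f(x)),\qquad \partial_\delta f(x)\triangleq\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$
This does not control $\Gamma_\delta$. On the line, take $g(x)=(|x|-1)_+$, $h(x)=|x|$ and $\delta\le1/2$. Every $x\in[-\delta,\delta]$ has $s_\delta(x)=0$, while $\Gamma_\delta(x)=\delta$ is as large as possible.

Our approach rests on the fact that the DC step cannot compress volume quickly.

**LEMMA 2.1** *Let $(g,h)$ be a $C^2$ splitting of an $L$-Lipschitz function $f$, and let $\gamma>0$. Denote by $d(x)$ the maximizer of $M(x,d)-\|d\|^2/(2\gamma)$ and by $v(x)$ the maximum. Then $d(\cdot)$ is $C^1$ and*
$$0\le v\le-\nabla f^Td-\frac{\|d\|^2}{2\gamma},\qquad \|d\|\le2\gamma L,\qquad \operatorname{div}d\ge-n.$$

*Proof* The first claim follows from $M(x,0)=0$ and convexity of $g$, and it implies the second. The point $y=x+d(x)$ is the unique solution of
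$$\nabla g(y)+y/\gamma=\nabla h(x)+x/\gamma.$$
By the implicit function theorem, $y$ is a $C^1$ function of $x$ with Jacobian
$$\big(\nabla^2g(y)+I/\gamma\big)^{-1}\big(\nabla^2h(x)+I/\gamma\big).$$
A product of two symmetric positive definite matrices has positive trace. Hence $\operatorname{div}d=\operatorname{div}y-n\ge-n$. □

This Jacobian is familiar from local convergence analysis [26]. Its norm can be arbitrarily large, and we use only the sign of its trace.

## 3. The algorithm

The method needs a starting point $\bar x$ and three parameters:

- the temperature $\tau>0$;
- the iteration limit $N\ge3$;
- the proximity parameter $\sigma\triangleq\tau/(8L\sqrt{\log N})$.

For a centre $y$, let $\nu_y$ be the probability distribution with density proportional to
$$\exp\Big(-\frac{f(x)}{\tau}-\frac{\|x-y\|^2}{2\sigma^2}\Big).$$
Sampling from $\nu_y$ takes the place of the proximal subproblem of a bundle method.

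**ALGORITHM 3.1**

(0) Draw $x_0\sim\mathcal N(\bar x,\sigma^2I)$ and set $k:=0$.

(1) Draw the centre $y_k\sim\mathcal N(x_k,\sigma^2I)$.

(2) Draw $x_{k+1}\sim\nu_{y_k}$ and set $k:=k+1$. If $k<N$, go to 1.

(3) Return a point $\hat x$ chosen uniformly from $x_1,\dots,x_N$.

## 4. Convergence

In Sections 4 and 5 we assume:

**A1** $f$ is $L$-Lipschitz on $\mathbb R^n$;

**A2** $f(\bar x)-\inf f\le\Delta<\infty$.

Put $p\triangleq e^{-f/\tau}$. This function is bounded but need not be integrable. For a probability density $q=\rho p$, with $\rho$ positive and $C^1$, define
$$\mathcal I(q)\triangleq\int\|\tau\nabla\log\rho\|^2\,q.$$
In the next two lemmas, $q$ is such a density with $\mathcal I(q)<\infty$.

**LEMMA 4.1** *If $V$ is a bounded $C^1$ vector field with $\operatorname{div}V\ge-c$, where $c\ge0$, then*
$$-\int\nabla f^TV\,q\le c\tau+\int\|V\|\,\|\tau\nabla\log\rho\|\,q.$$

*Proof* The density $q$ is locally Lipschitz, and $\tau\nabla q=(\tau\nabla\log\rho-\nabla f)q$ almost everywhere. In particular, $\nabla q$ is integrable. For smooth compactly supported $\zeta$ with $0\le\zeta\le1$,
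$$\int\nabla(\zeta q)^TV=-\int\zeta q\operatorname{div}V\le c.$$
Let $\zeta\to1$ pointwise, with $\sup\|\nabla\zeta\|\to0$. We obtain $\int\nabla q^TV\le c$, and the claim follows on substituting for $\nabla q$. □

**LEMMA 4.2** *For every $\delta>0$:*

(i) $\int\Gamma_\delta\,q\le n\tau+\delta\sqrt{\mathcal I(q)}$ *for every splitting of $f$;*

(ii) $\int s_\delta\,q\le3n\tau/\delta+\sqrt{\mathcal I(q)}$.

*Proof* (i) Fix $\gamma>0$. Convolve $g,h,f$ with a smooth probability density supported in the ball of radius $r$. This gives a smooth splitting $(g_r,h_r)$ of an $L$-Lipschitz function $f_r$. Let $d_r,v_r$ be given by Lemma 2.1. Lemma 4.1 with $V=d_r$ yields
$$\int v_r\,q\le n\tau+\int\Big(\|d_r\|\,\|\tau\nabla\log\rho\|-\frac{\|d_r\|^2}{2\gamma}\Big)q+2\gamma L\int\|\nabla f_r-\nabla f\|\,q.$$
The first integral on the right is at most $\gamma\mathcal I(q)/2$.

At almost every $x$, both $g$ and $h$ are differentiable. At such points $\nabla g_r(x)\to\nabla g(x)$ and $\nabla h_r(x)\to\nabla h(x)$ as $r\to0$. Hence the last integral tends to zero by dominated convergence. Testing $v_r(x)$ with a fixed $d$ that attains $\Gamma_\delta(x)$ also gives
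$$\liminf_{r\to0}v_r(x)\ge\Gamma_\delta(x)-\frac{\delta^2}{2\gamma}.$$
Since $v_r\ge0$, Fatou's lemma shows that
$$\int\Gamma_\delta\,q\le n\tau+\frac\gamma2\mathcal I(q)+\frac{\delta^2}{2\gamma}.$$
Now take the infimum over $\gamma$.

(ii) Let $e(y)$ be minus the normalized least-norm element of $\partial_{\delta/2}f(y)$, or zero if that element vanishes. This is a Borel function. If $f$ is differentiable at $x$ and $\|x-y\|\le\delta/2$, then $\nabla f(x)\in\partial_{\delta/2}f(y)\subseteq\partial_\delta f(x)$. Therefore
$$-\nabla f(x)^Te(y)\ge s_{\delta/2}(y)\ge s_\delta(x).$$
Mollifying the uniform density on the ball of radius $\delta/3$ gives a smooth density $\zeta$ supported in the ball of radius $\delta/2$, with $\int\|\nabla\zeta\|\le3n/\delta$. The field $V=e*\zeta$ satisfies $\|V\|\le1$, $\operatorname{div}V\ge-3n/\delta$ and, almost everywhere, $-\nabla f^TV\ge s_\delta$. Apply Lemma 4.1 and the Cauchy–Schwarz inequality. □

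*Remark 4.3* The term $n\tau$ in (i) is sharp. For $f=g=\|\cdot\|$ and constant $\rho$, the left side tends to $\int\|x\|q=n\tau$ as $\delta\to\infty$.

We next use Gaussian concentration [27, Theorem 5.5]: if $\xi$ is standard Gaussian and $\psi$ is $\kappa$-Lipschitz with $\mathbb E\psi(\xi)=0$, then
$$\mathbb E e^{t\psi(\xi)}\le e^{t^2\kappa^2/2}\qquad(t\in\mathbb R). \tag{4.1}$$
We apply it to
$$\psi_y(\xi)\triangleq\frac{f(y+\sigma\xi)-\mathbb Ef(y+\sigma\xi)}{\tau},\qquad \kappa=\frac1{8\sqrt{\log N}}\le\frac18.$$
If $y+\sigma\xi'\sim\nu_y$, the density of $\xi'$ relative to the standard Gaussian is $e^{-\psi_y}/\mathbb Ee^{-\psi_y}\le e^{-\psi_y}$. By the Cauchy–Schwarz inequality and (4.1), every measurable $u\ge0$ satisfies
$$\mathbb Eu(\xi')\le2\big(\mathbb Eu(\xi)^2\big)^{1/2}. \tag{4.2}$$
In particular $\mathbb E\|\xi'\|^2\le4n$. The triangle inequality in $L^2$ then gives
$$\mathbb E\|x_k-\bar x\|^2\le(3k+1)^2n\sigma^2. \tag{4.3}$$

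The following estimate is of the entropy dissipation type used in [21,23].

**LEMMA 4.4** *The densities $q_k$ of the iterates $x_k$ satisfy*
$$\frac1N\sum_{k=1}^N\mathcal I(q_k)\le\mathcal E^2,\qquad \mathcal E\triangleq L\sqrt{\frac{128\log N}{N}\Big(\frac\Delta\tau+n\log(4N)\Big)}.$$

*Proof* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and put $Z=p*\varphi$ and $\rho_k=q_k/p$. The joint density of $(x_k,y_k,x_{k+1})$ at $(x,y,x')$ is
$$\rho_k(x)\,p(x)\varphi(y-x)\,p(x')\varphi(y-x')/Z(y). \tag{4.4}$$
It follows that $\rho_{k+1}=\eta_k*\varphi$, where $\eta_k=((\rho_kp)*\varphi)/Z$. By A1, $\rho_0$ is bounded. Hence all $\rho_k$ are bounded and positive, and they are smooth for $k\ge1$.

Each $q_k$ is thus bounded and has finite second moment, so the quantity
$$H_k\triangleq\mathbb E\log\rho_k(x_k)=\int q_k\log q_k+\frac{\mathbb Ef(x_k)}\tau$$
is finite. Differentiating the convolution gives
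$$a\triangleq\nabla\log\rho_{k+1}(x_{k+1})=\sigma^{-2}\,\mathbb E[y_k-x_{k+1}\mid x_{k+1}],$$
and in particular $a$ is square integrable. Put
$$W=\frac{\rho_{k+1}(x_{k+1})}{\rho_k(x_k)}\exp\Big(a^T(y_k-x_{k+1})-\frac{\sigma^2}2\|a\|^2\Big).$$
Integrating against (4.4), first in $x$, then in $y$ and then in $x'$, gives $\mathbb EW=1$. By Jensen's inequality,
$$0\ge\mathbb E\log W=H_{k+1}-H_k+\frac{\sigma^2}{2\tau^2}\mathcal I(q_{k+1}). \tag{4.5}$$

The isotropic Gaussian maximizes entropy for a given second moment. Together with (4.3), A1 and A2, this yields
$$H_0-H_N\le\frac{\Delta+L\sigma\sqrt n}\tau+n\log(3N+1)\le\frac\Delta\tau+n\log(4N).$$
Sum (4.5) and use $2\tau^2/\sigma^2=128L^2\log N$. □

Averaging Lemma 4.2 over $q_1,\dots,q_N$, and using concavity of the square root, gives the following theorem.

**THEOREM 4.5** *Under A1 and A2, the output of Algorithm 3.1 satisfies, for every $\delta>0$ and every splitting of $f$,*
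$$\mathbb E\,\Gamma_\delta(\hat x)\le n\tau+\delta\mathcal E,\qquad \mathbb E\,s_\delta(\hat x)\le3n\tau/\delta+\mathcal E.$$

## 5. Computing the trial point

Step 2 of Algorithm 3.1 can be carried out, up to a small error, with a constant expected number of function values.

**ALGORITHM 5.1**

(0) Given $y$, draw $z_0\sim\mathcal N(y,\sigma^2I)$.

(1) Draw $z\sim\mathcal N(y,\sigma^2I)$. Let $t$ be the projection of $(f(z_0)-f(z))/\tau-1$ onto $[-2,0]$.

(2) Return $z$ with probability $e^t$. Otherwise go to 1.

**LEMMA 5.2** *Algorithm 5.1 uses at most nine values of $f$ on average. The law of its output is within $N^{-2}$ of $\nu_y$ in total variation.*

*Proof* Each trial succeeds with probability at least $e^{-2}$, and $1+e^2<9$.

Let $S=\{y+\sigma\xi:|\psi_y(\xi)|\le1/2\}$. By (4.1), its complement has Gaussian probability $p_0\le2e^{-1/(8\kappa^2)}=2N^{-8}$. If $z_0,z\in S$, the projection in step 1 has no effect. So, given $z_0\in S$, the output law and $\nu_y$ agree after conditioning on $S$. They give the complement of $S$ mass at most $e^2p_0$ and, by (4.2), at most $2\sqrt{p_0}$, respectively. The total variation distance is therefore at most $p_0+e^2p_0+2\sqrt{p_0}\le N^{-2}$. □

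**THEOREM 5.3** *Assume A1 and A2. Let $\delta,\epsilon>0$ satisfy $\epsilon\le L$ and $\delta\epsilon\le\Delta$, and put*
$$P=\frac{nL^2\Delta}{\delta\epsilon^3},\qquad \tau=\frac{\delta\epsilon}{6n},\qquad N=\lceil CP\log^2(2P)\rceil,$$
*where $C$ is a sufficiently large absolute constant. Algorithm 3.1, with step 2 performed by Algorithm 5.1, uses at most $9N$ values of $f$ on average. Its output satisfies $\mathbb E\,s_\delta(\hat x)\le\epsilon$ and*
$$\mathbb E\,\Gamma_\delta(\hat x)\le\delta\epsilon\quad\text{for every splitting of } f.$$

*Proof* By Lemma 5.2, the exact and the implemented runs can be coupled to agree with probability at least $1-1/N$. Both $\Gamma_\delta/\delta$ and $s_\delta$ take values in $[0,L]$. Theorem 4.5 therefore bounds both expectations by $\epsilon/2+\mathcal E+L/N$. Moreover,
$$\frac{\mathcal E^2}{\epsilon^2}\le\frac{128\,P\,(6+\log(4N))\log N}{N},\qquad \frac L{N\epsilon}\le\frac PN.$$
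For large $C$, both $\mathcal E$ and $L/N$ are at most $\epsilon/4$. □

*Remark 5.4* One output distribution serves all splittings. We make no claim about a splitting chosen after $\hat x$ has been drawn.

*Remark 5.5* A good splitting is useful even when it is unknown. If some splitting has $\Gamma_\delta\ge\eta>0$ on $\{f>c\}$, then Markov's inequality gives $f(\hat x)\le c$ with probability at least $1-\delta\epsilon/\eta$.

## 6. Lower bounds

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. It may return the value, the whole subdifferential and any existing derivatives. We use the standard cap bound [28, Lemma 2.2]: if $a$ is uniform on the unit sphere of $\mathbb R^k$ and $\|e\|=1$, then
$$\mathbb P(a^Te\ge t)\le \exp(-kt^2/2)\qquad(t>0). \tag{6.1}$$

We first build a function of few variables on which points of small slope are hard to find. We then add larger and larger blocks of variables, which convert slope into predicted decrease.

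**LEMMA 6.1** *Let $\ell(i)$ be the exponent of the largest power of $2$ dividing $i$, and let $R_k=(k+1)2^{k+2}$. There are smooth functions $\Phi_k:\mathbb R_+^{2^k}\to[0,R_k]$, non-decreasing in each variable, with the following properties.*

(i) *The absolute values of all first and second partial derivatives sum to $O((k+1)^2)$.*

(ii) *If $t_i\le1$ for all $i\ge l$, then $\Phi_k(t)=\Phi_k(t_1,\dots,t_l,0,\dots,0)$.*

(iii) *If $t_{2^k}\le2$, there is an index $i$ with $\partial_i\Phi_k(t)\ge1$ and $\partial_{i'}\Phi_k(t)=0$ for all $i'\ne i$ with $\ell(i')=\ell(i)$.*

*Proof* Fix a smooth non-decreasing $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$\chi_k(s)=\chi(2^{-k}s),\qquad \Phi_0(s)=\int_0^s(1-\chi_1),\qquad \Psi_k(s)=\int_0^s\chi\,(1-\chi_{k+1}).$$
All claims hold for $k=0$. For $k\ge1$, divide $t$ into halves $t',t''$, let $s$ be the last entry of $t'$, and define
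$$\Phi_k(t)=\Psi_k(s)+(1-\chi_k(s))\Phi_{k-1}(t')+\chi_k(s)\big(R_{k-1}+\Phi_{k-1}(t'')\big).$$
We argue by induction. The values lie between $0$ and $2^{k+2}+2R_{k-1}=R_k$. The gradient is
$$\big((1-\chi_k(s))\nabla\Phi_{k-1}(t'),\ \chi_k(s)\nabla\Phi_{k-1}(t'')\big),$$
with the following term added in the coordinate $s$:
$$\Psi_k'(s)+\chi_k'(s)\big(R_{k-1}+\Phi_{k-1}(t'')-\Phi_{k-1}(t')\big).$$
This term lies between $\Psi_k'(s)\ge0$ and $O(k)$. That proves monotonicity and the bound on first derivatives. Differentiating again, the bound on second derivatives grows by $O(1+4^{-k}R_{k-1}+2^{-k}k^2)=O(1)$ at stage $k$. This proves (i).

For (ii), if $l\le2^{k-1}$, then $s\le1$ both before and after truncation, so $\Phi_k$ reduces to $\Phi_{k-1}$ of the first half. Otherwise truncation affects only $t''$.

For (iii), there are three cases. If $s\le2$, then $\chi_k(s)=0$ and we take the index supplied by $t'$. If $2<s<2^{k+1}$, then $\Psi_k'(s)=1$ and we take $i=2^{k-1}$. If $s\ge2^{k+1}$, then $\chi_k(s)=1$ and we take the index supplied by $t''$, shifted by $2^{k-1}$. The required derivatives vanish by the gradient formula. Indeed, $2^{k-1}$ and $2^k$ are alone at their levels $\ell$, and the shift preserves the level of every index below $2^{k-1}$. □

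Let $K$ be large, $N=2^K$, $m=128K$ and $\omega_r(z)=\sqrt{r^2+\|z\|^2}$. Given unit vectors $a_1,\dots,a_N\in\mathbb R^m$ and $y=(y_0,\dots,y_K)\in(\mathbb R^m)^{K+1}$, put
$$t_i(y)=\Big(1+a_i^Ty_{\ell(i)}-\tfrac14\omega_1(y_{\ell(i)})\Big)_+,$$
$$\phi_0(y)=8\lambda\Big(\tfrac14\sum_{k=0}^K\omega_1(y_k)-\Phi_K(t(y))\Big).$$
Here $\lambda=c_0/K^2$, where $c_0>0$ is a small absolute constant.

**LEMMA 6.2** *The function $\phi_0$ is $1$-Lipschitz, $\frac12\|\cdot\|^2-\phi_0$ is convex, and $\phi_0(0)-\inf\phi_0\le N$. If $t_N(y)<1$, then $\phi_0'(y;e)\le-\lambda$ for some unit vector $e$.*

*Proof* Each $t_i$ is $5/4$-Lipschitz, and $t_i+\|\cdot\|^2/8$ is convex. By Lemma 6.1(i), $\Phi_K\circ t$ is $O(K^2)$-Lipschitz. By monotonicity and Taylor's formula, at each $y$ there is a vector $b$ such that
$$\Phi_K(t(y+d))\ge\Phi_K(t(y))+b^Td-O(K^2)\|d\|^2\quad\text{for all } d.$$
Also $\nabla^2\omega_1\preceq I$ and $\phi_0(0)-\inf\phi_0\le8\lambda R_K$. The first three claims follow for small $c_0$.

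For the last claim, take $i$ from Lemma 6.1(iii) and move only the block $y_{\ell(i)}$. Only $t_i$ then contributes to the directional derivative of $\Phi_K\circ t$.

If $t_i(y)>0$, move along $a_i$. Then $t_i$ grows at rate at least $3/4$, so $\phi_0'\le8\lambda(1/4-3/4)$.

If $t_i(y)=0$, then $\|y_{\ell(i)}\|\ge3/5$, and we move this block towards zero. The function $t_i$ cannot decrease, while $\omega_1$ decreases at rate at least $1/2$. Hence $\phi_0'\le-\lambda$. □

**LEMMA 6.3** *Suppose $F$ has a splitting. Let $\mathcal K$ be a compact convex subset of an open convex set $\Omega$, and let $\tilde g$ and $\tilde g-F$ be convex on $\Omega$. Then $F$ has a splitting whose first component equals $\tilde g$ near $\mathcal K$.*

*Proof* Let $(g,h)$ be a splitting. Choose $s>0$ such that $\mathcal K_s=\{\operatorname{dist}(\cdot,\mathcal K)\le s\}\subset\Omega$. For suitable $c_1,c_2>0$, the function $g^*=g-c_1+c_2\operatorname{dist}(\cdot,\mathcal K)$ is smaller than $\tilde g$ on $\mathcal K$ and larger than $\tilde g$ on the boundary of $\mathcal K_s$. Take $\max\{\tilde g,g^*\}$ on $\mathcal K_s$ and $g^*$ elsewhere. This function and its difference with $F$ are locally convex, hence convex. □

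**THEOREM 6.4** *Let $\alpha\in(0,1)$ and $A=\lceil4/\alpha\rceil$, and let $n$ be sufficiently large in terms of $\alpha$. Consider a randomized algorithm that makes at most $n^{1-\alpha}$ calls on average to a local oracle. There are a $1$-Lipschitz function $f$ on $\mathbb R^n$ with $f(0)-\inf f\le1$ and a splitting of $f$ such that the output satisfies*
$$\mathbb E\,\Gamma_1(\hat x)\ge(\log n)^{-A-5}.$$

*Proof* **The function.** Take the largest $K$ for which $N=2^K$ satisfies $N^{1+4/A}\le n$. Then $n^{1-\alpha}/N\to0$. Put
$$\beta=K^{-A},\qquad \theta=\frac{\lambda\beta}{100},\qquad r_j=\beta^{-2j},\qquad k_j=(K+1)m\lceil m\theta^{-2}\rceil^j.$$
Let $J$ be the least integer with $D\triangleq r_J\ge N$. For large $K$ we have $1\le J\le K$, $D\le K^{2A}N$ and $\lceil m\theta^{-2}\rceil\le K^{2A+6}$. Consequently
$$k_0+\dots+k_J\le2k_0D^{1+3/A}\le N^{1+4/A}\le n.$$
We use variables $x=(x_0,\dots,x_J)$ with $x_j\in\mathbb R^{k_j}$. The function will not depend on the remaining coordinates.

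For $0\le j<J$, let $U_j$ be a $k_{j+1}\times k_j$ matrix with orthonormal columns. Write
$$u_j=U_j^Tx_{j+1},\qquad w_j=x_{j+1}-U_ju_j,\qquad v_j=x_j-\beta u_j.$$
With $\phi_0$ as above, define
$$\phi_{j+1}(z)=\min_e\big\{\omega_{r_{j+1}}(z-U_je)+\theta\|e\|\big\}.$$
This function is convex, $1$-Lipschitz, $\theta$-Lipschitz along the range of $U_j$, and minimal at $0$. It equals $\omega_{r_{j+1}}(z)$ whenever $\|U_j^Tz\|\le\theta\omega_{r_{j+1}}(z)$. Moreover,
$$\|\cdot\|^2/(2r_j)-\phi_j\ \text{ is convex for } 0\le j\le J. \tag{6.2}$$
For $j=0$ this is Lemma 6.2. For $j\ge1$ the function in (6.2) is a supremum of convex functions.

Finally, put
$$B_j=\phi_j(v_j)+3\beta\theta\,(r_{j+1}+\|w_j\|)-2\beta\min\{\|u_j\|,3D\},$$
$$F_j=\min\{\phi_j(x_j),B_j\},\qquad f=\sum_{j<J}F_j+\phi_J(x_J).$$
Then $f$ is $(2J+1)$-Lipschitz and $f(0)-\inf f\le N+6\beta DJ\le(2J+1)D$. We rescale at the end.

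**What the algorithm sees.** Call $x$ *regular* if $\|u_j\|\le\theta\|w_j\|$ for all $j<J$. At a regular point,
$$B_j-\phi_j(x_j)\ge3\beta\theta r_{j+1}>0\qquad\text{and}\qquad \|u_j\|<\theta\omega_{r_{j+1}}(x_{j+1}).$$
Hence, near such a point,
$$f(x)=\phi_0(x_0)+\sum_{j=1}^J\omega_{r_j}(x_j). \tag{6.3}$$

Choose all $a_i$ and $U_j$ independently and uniformly. In an auxiliary run, answer the $l$-th call using the right side of (6.3), with $t_i$ replaced by zero for $i>l$. Allow at most $N-1$ calls, and regard the output as query number $N$. If the algorithm has not finished, take the output to be $0$.

The $l$-th auxiliary query is independent of $a_l,\dots,a_N$ and of all $U_j$. By (6.1), for each $i\ge l$ it has $t_i\ge1$ with probability at most $e^{-m/32}$. Each entry of $u_j$ exceeds $\theta\|x_{j+1}\|/\sqrt{2k_j}$ in absolute value with probability at most $2e^{-m/4}$. If no entry does, the query is regular.

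Therefore, except with probability $N^2e^{-4K}+2N^3e^{-32K}=o(1)$, every query is regular and the $l$-th query has $t_i<1$ for all $i\ge l$. On this event, (6.3), Lemma 6.1(ii) and locality show by induction that the auxiliary answers are the true ones. By Markov's inequality, the true run exceeds $N-1$ calls with probability $o(1)$.

We can thus fix the $a_i$, the $U_j$ and a large $R$ such that, with probability at least $1/2$, the true output $x$ satisfies
$$x\text{ is regular},\qquad t_N(x_0)<1,\qquad \|x\|\le R. \tag{6.4}$$

**The splittings.** Let $\bar\phi_0=\frac12\|\cdot\|^2$, and $\bar\phi_j=\phi_j$ for $j\ge1$. For $j<J$ put
$$g_j=\bar\phi_j(x_j)+\bar\phi_j(v_j)+3\beta\theta\|w_j\|+2\beta(\|u_j\|-3D)_+.$$
The functions $g_j$, $g_j-\phi_j(x_j)$ and $g_j-B_j$ are convex, and hence so is $g_j-F_j$. With $g_J=\phi_J(x_J)$, the sum $g_0+\dots+g_J$ is the first component of a splitting of $f$. Call it splitting number $J$.

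For $j<J$, let $Q_j(s)=s^2-(s-10\theta r_{j+1})_+^2$. On $\mathbb R_+$ this function is convex, non-decreasing and $20\theta r_{j+1}$-Lipschitz. On the set
$$\Omega_j=\{(x_j,x_{j+1}):\|w_j\|<2r_{j+1},\ \|u_j\|<3D\}$$
consider the convex function
$$\tilde g_j=\frac{\|v_j\|^2+\beta^2Q_j(\|u_j\|)}{r_j}+3\beta\theta\|w_j\|.$$
By (6.2), $\tilde g_j-B_j$ is convex on $\Omega_j$. Where $\|u_j\|<10\theta r_{j+1}$, the function $\tilde g_j-\phi_j(x_j)$ is also convex, by (6.2) and the identity
$$\|v_j\|^2+\beta^2\|u_j\|^2=\tfrac12\|x_j\|^2+\tfrac12\|v_j-\beta u_j\|^2.$$
On $\Omega_j$ we have $B_j-\phi_j(x_j)\le\beta(9\theta r_{j+1}-\|u_j\|)$, so $F_j=B_j$ where $\|u_j\|>9\theta r_{j+1}$. It follows that $\tilde g_j-F_j$ is locally convex, hence convex, on $\Omega_j$.

Apply Lemma 6.3 to $F_j$, $\tilde g_j$ and
$$\mathcal K_j=\{\|x_j\|\le R+D,\ \|w_j\|\le r_{j+1},\ \|u_j\|\le2D\}.$$
Replacing $g_j$ by the resulting function in $g_0+\dots+g_J$ defines splitting number $j$.

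**The predicted decrease.** Let $x$ satisfy (6.4). Let $j$ be the largest positive index with $\|x_j\|>r_j$, or $j=0$ if there is none. If $j=0$, take $e$ from Lemma 6.2. If $j\ge1$, take $e=-w_{j-1}/\|w_{j-1}\|$. Regularity then gives
$$\phi_j'(x_j;e)=-\|w_{j-1}\|/\omega_{r_j}(x_j)\le-\tfrac12.$$
In both cases $\phi_j'(x_j;e)\le-\lambda$. We claim that splitting number $j$ satisfies
$$\Gamma_{2D}(x)\ge\lambda\beta D/2. \tag{6.5}$$
We shall use that $h'=g'-f'$. Thus, if $s\mapsto g(x+sd)$ is $c$-Lipschitz on $[0,1]$, then
$$M(x,d)\ge-f'(x;d)-2c. \tag{6.6}$$

Suppose first that $j<J$. Let $d$ have blocks $d_j=\beta De$ and $d_{j+1}=DU_je$, and zero elsewhere. Then $\|d\|\le2D$, and (6.3) gives $f'(x;d)\le-\lambda\beta D+\theta D$. Along the segment from $x$ to $x+d$, the vectors $v_j$ and $w_j$ are constant. Since $\|x_{j+1}\|\le r_{j+1}\le D$ at the start, the pair $(x_j,x_{j+1})$ stays in $\mathcal K_j$. At most three summands of $g$ vary along the segment:

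- $\tilde g_j$, with Lipschitz constant $20\theta r_{j+1}\beta^2D/r_j=20\theta D$;
- $g_{j+1}$, with constant $2\theta D$, because $x_{j+1}$ moves along the range of $U_j$;
- $g_{j-1}$ (if $j\ge1$), with constant $3\beta^2\theta D\le\theta D$, because $u_{j-1}$ is fixed.

By (6.6), $M(x,d)\ge\lambda\beta D-47\theta D\ge\lambda\beta D/2$.

If $j=J$, let $d_J=\beta De$ be the only non-zero block. The function $M$ is additive over the summands of $f$. By (6.2), $\phi_J$ contributes at least $(\beta-\beta^2)D/2$. By (6.6), $F_{J-1}$ contributes at least $-2\theta D$. The other summands contribute zero, and (6.5) follows for large $K$.

**Conclusion.** Since (6.4) holds with probability at least $1/2$, one of the $J+1$ splittings has
$$\mathbb E\,\Gamma_{2D}(\hat x)\ge\frac{\lambda\beta D}{4(J+1)}.$$
Replace $f$ by $f(2D\,\cdot)/(2D(2J+1))$. This fixed change of scale does not affect the argument. The new function is $1$-Lipschitz, its initial gap is at most $1$, and $\mathbb E\,\Gamma_1(\hat x)$ is at least a constant times $K^{-A-4}$. As $K\le\log_2n$, the theorem follows. □

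At this accuracy, Theorem 5.3 uses $n$ times a power of $\log n$ evaluations. Applying Theorem 6.4 with $\alpha/2$ gives statement (ii) of the introduction. We do not claim that the powers of $\delta$ and $\epsilon$ in Theorem 5.3 are optimal.

Our last result shows that Theorem 5.3 does not extend to general convex upper models.

**THEOREM 6.5** *Let $n\ge2$. Consider a randomized algorithm that makes at most $N$ calls to an oracle returning a value and one Clarke subgradient. There are a $12$-Lipschitz DC function $f$ with $f(0)-\inf f=1$, a valid oracle for $f$, and a fixed family of convex functions $\mu_x\ge f$ with $\mu_x(x)=f(x)$, such that*
$$f(\hat x)-\min_{\|d\|\le1}\mu_{\hat x}(\hat x+d)\ge0.3$$
*with probability at least $1-2(N+1)e^{-n/200}$.*

*Proof* For a unit vector $w$, let
$$f(x)=\max\big\{-1,\ \min\{\|x\|,\ 2\|x\|-10w^Tx\}\big\},\qquad S=\{0\}\cup\{x:|w^Tx|<\|x\|/10\}.$$
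On $S$ the oracle returns $(\|x\|,x/\|x\|)$, or $(0,0)$ at the origin. These answers are valid and do not depend on $w$. Apply (6.1) to the run with these answers and a uniformly random $w$. For some $w$, all queries and the output lie in $S$ with the stated probability.

Let $x\in S\setminus\{0\}$. Put $s=\|x\|$, $b=w-x/s$ and $a=1-w^Tx/s\in(0.9,1.1)$, so that $\|b\|=\sqrt{2a}<3/2$. For $0\le t\le s/2$,
$$\|x+tb\|^2=s^2-2at(s-t)\le(s-at/2)^2.$$
For $t\ge s/2$ we have $w^T(x+tb)\ge0.7t$, and hence
$$2\|x+tb\|-10w^T(x+tb)\le2s-4t\le s-2t.$$
Thus $d=2b/3$ satisfies $\|d\|\le1$ and $f(x+td)\le f(x)-0.3t$ for $0\le t\le1$. At $x=0$, the same holds with $d=w$.

For $x\in S$, define
$$\mu_x(y)=\min_{0\le t\le1}\big\{f(x)-0.3t+12\|y-x-td\|\big\}.$$
This function is convex, majorizes $f$, equals $f(x)$ at $x$, and is at most $f(x)-0.3$ at $x+d$. For $x\notin S$, take $\mu_x(y)=f(x)+12\|y-x\|$. □
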